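\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\tandem}{{\tt Tandem}}
\newcommand{\rescue}{{\tt Rescue}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Endless paths in sparse random kidney exchange:\\ Explicit constants and the optimal tail exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the online random graph model of kidney exchange with one altruistic donor. One patient-donor pair arrives per step, each directed edge is present independently with probability $p$, and all transplants lie on one growing path. The optimal expected waiting time is known to be $\Theta(1/p)$, but the constants in the known upper and lower bounds are far apart.

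We prove three results. (1) For all sufficiently small $p$, a linear-time algorithm has long-run expected waiting time at most $2.39/p$, while every online algorithm needs at least $1.26/p$. (2) For $p\le 1/2$, $\epsilon>0$ and $W\ge C_\epsilon/p$, a second linear-time algorithm gives every patient an expected wait of at most $W$, and a patient who arrives after time $W$ waits longer than $\omega\ge W$ with probability at most $(1-p)^{(1-\epsilon)(W+\omega)}$. (3) The exponent $W+\omega$ is best possible. In particular, as $p,\delta\to0$, the shortest wait that can be promised with probability $1-\delta$ to each sufficiently late arrival is $(1+o(1))\frac{\ln(1/\delta)}{2p}$.
\end{abstract}

\section{Introduction}

One altruistic kidney donor can start a long chain of transplants \cite{Rees}. The donor gives to a patient whose own willing donor is incompatible, that donor gives to another such patient, and the chain continues as new pairs join the exchange. For highly sensitized patients, who are compatible with few donors, the main question is how long the chain takes to reach them.

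We consider the standard model in which one pair arrives per step and each donor suits each other patient independently with probability $p$. The optimal expected waiting time has order $1/p$ \cite{AAGK}. Blum and Mansour \cite[Theorem~7.2]{BM} attain this order in linear time. For $p<0.04$ and a parameter $c>10$, their {\tt Batch} algorithm has waiting time $O(c/p)$ in expectation and $O((c/p)\log(1/\delta))$ with probability $1-\delta$. Their lower bound is $0.5/p$. The upper bound that comes out of their proof is in the thousands times $1/p$, and the batching alone costs about $c/(2p)>5/p$. In this work we improve both halves of their theorem, as well as the lower bound.

We begin with the expectation. For sufficiently small $p$, our linear-time algorithm \tandem\ has long-run expected waiting time at most $2.39/p$ (Theorem~\ref{thm:tandem}). No online algorithm, whatever its running time, can go below $1.26/p$ (Theorem~\ref{thm:lower}). So \tandem\ is within a factor $1.9$ of optimal. The algorithm runs Depth First Search (DFS) in short phases, and recycles each dead end by attaching it to a new arrival. This keeps the search distributed as a fixed branching process. The lower bound counts the service orders that keep the queue short, and shows that there are too few of them for an online algorithm to turn one into a path.

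For the high probability guarantee we obtain the exact leading constant. Let $p\le1/2$, $\epsilon>0$ and $W\ge C_\epsilon/p$. Our linear-time algorithm \rescue\ gives the patient arriving at time $t$ a waiting time $w_t$ with
\[
\E[w_t]\le W\qquad\text{and}\qquad \Pr[w_t>\omega]\le(1-p)^{(1-\epsilon)(\min\{t,W\}+\omega)}\quad\text{for all }\omega\ge W
\]
(Theorem~\ref{thm:rescue}). Up to the factor $1-\epsilon$ in the exponent, this is the probability that the patient meets no compatible donor at all. We thus determine the tradeoff between the mean and the tail when $pW$ and $1/\delta$ are large (Corollary~\ref{cor:tradeoff}). For small $p$, the best wait that can be guaranteed with probability $1-\delta$ in the long run, subject to mean at most $W$, is
\[
(1+o(1))\max\left\{\frac{\ln(1/\delta)}{2p},\ \frac{\ln(1/\delta)}{p}-W\right\}.
\]
So making the typical patient wait longer can halve the wait of the unlucky ones, and cannot do more.

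The two upper bounds use different algorithms, and we do not determine the exact constant for the expectation. The results are asymptotic: we make no attempt to obtain practical values for $C_\epsilon$ or for the threshold on $p$.

\subsection{Related work}

Chains in sparse dynamic pools were studied in \cite{AJM}. Anderson, Ashlagi, Gamarnik and Kanoria \cite{AAGK} show that repeatedly serving a longest path gives expected waiting time $O(1/p)$. Ashlagi, Burq, Jaillet and Manshadi \cite{ABJM} analyze a local greedy rule, whose waiting time is $\Theta((1/p)\log(1/p))$ when all patients are hard to match.

The work closest to ours is \cite{BM}, and we know of no later improvement of its bounds. From it we take the plan of running DFS in phases and controlling the backlog by a random walk. We also take the idea of routing a leftover node through nodes whose edges are still unexplored.

Exponentially small losses are known for pairwise matching with departures \cite{ALO,BBKZ}. For agents who stay one time unit and meet compatible agents at rate $d$, B\"aumler, Bullinger, Kober and Zhu \cite{BBKZ} bound the loss of greedy matching by $e^{-d/(2\ln2)}$ for $d\ge2$, and show that every algorithm loses at least $e^{-2d}$. Our lower bounds on the tail are analogues of the latter bound. The main work here is to attain the exponent with a single path.

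In static random graphs, the analysis of DFS through branching processes goes back to \cite{AKS}, and the analysis that counts edge queries is from \cite{KS}; see also \cite{K}. Splitting edges into independent layers, and reconnecting a path through any of its last few nodes, are standard in that literature. Krivelevich, Lubetzky and Sudakov \cite{KLS} show that the longest cycle in a random digraph of large constant average degree misses essentially only the nodes with no in-edge or no out-edge. Theorem~\ref{thm:rescue} is an online result of the same kind, at the level of exponents.

\section{Model}

We use the model of \cite{BM}. Node $v_0$ is the altruistic donor, and node $v_t$, a patient-donor pair, arrives at time $t=1,2,\dots$. Each ordered pair of distinct nodes is an edge independently with probability $p$. An edge $u\to v$ means that the donor of $u$ can give to the patient of $v$.

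An algorithm maintains a directed path from $v_0$. After each arrival it may append any number of nodes that have already arrived, and these nodes are then \emph{served}. A node \emph{waits} from its arrival until it is served. An \emph{online} algorithm knows at time $t$ only the graph on $v_0,\dots,v_t$, and may be randomized. An \emph{offline} algorithm knows the whole graph.

\subsection{Evaluation criteria}

Let $w_t$ be the time from the arrival of $v_t$ to its service, and let $q_t$ be the number of nodes waiting at the end of step $t$. We have $\sum_{t\le T}q_t=\sum_{t\le T}\min\{w_t,T+1-t\}$.

\begin{definition}
The \emph{expected waiting time} over $T$ steps is $\bar q_T=\frac1T\sum_{t=1}^T\E[q_t]$. Its \emph{long-run} value is $\limsup_{T\to\infty}\bar q_T$.
\end{definition}

Our guarantees for individual nodes concern $w_t$ itself, with no truncation at a horizon.

\begin{definition}
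An algorithm runs in \emph{linear time} if its expected work up to time $T$ is at most a constant times $T$ plus a constant times the expected number of edges it has received. An arriving node comes with the list of its edges to and from the waiting nodes and the end of the path.
\end{definition}

Throughout, $\lambda=-\ln(1-p)$. For $p\le1/2$ we have $p\le\lambda\le 2p$ and $\lambda<1$. Other parameters are local to their sections.

\section{Preliminaries: Random walks and DFS}

Both algorithms work in phases. A rare \emph{bad} phase creates a backlog, which the following \emph{good} phases remove. Given an integer $A\ge1$, define the \emph{backlog walk} by $X_0=0$ and
\[
X_j=\max\{X_{j-1}-1,0\}\ \text{ if phase $j$ is good},\qquad X_j=X_{j-1}+A\ \text{ if it is bad}.
\]
Call phase $j$ \emph{calm} if it is good and $X_{j-1}=0$. We prove the following in Appendix~\ref{app:walk}.

\begin{lemma}\label{lem:walk}
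Suppose that each phase, given the earlier ones, is bad with probability at most $\gamma^{A+1}$, where $\gamma\le1/4$. For any $J$ consecutive phases and any $r>0$, the probability that at least $r$ of them are not calm is at most $2^{J+1}\gamma^r$. Moreover, $\E[X_j]\le2$ for all $j$.
\end{lemma}

A DFS keeps a stack of \emph{items} above a \emph{source}. An item is a node, or a small group of nodes that a path can cross. The top of the stack \emph{queries} ordered pairs one at a time, asking whether they are edges. A successful query pushes the item it reaches, and an item with no query left is popped. An item is \emph{unvisited} until it is pushed. We never query a pair twice, so each answer is independent of the \emph{history}, by which we mean the information that the algorithm has used so far.

The source will usually be a \emph{pad}: a path of waiting nodes whose first node has an in-edge from the end of the served path. The search may leave from any node of the pad, giving up the pad nodes after it. This prevents the chain from being stuck at a single donor.

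Call a query \emph{wasted} if it fails, or if the item it pushes is popped before the search stops. The next lemma, proved in Appendix~\ref{app:dfs}, concerns a search on a finite set in which some single-node items are designated \emph{ordinary}.

\begin{lemma}\label{lem:pop}
Suppose that an ordinary node is popped only after making at least $m$ queries to unvisited ordinary nodes, each with success probability $p'$. If $(1-p'/2)^m\le\epsilon\le1/2$, then any query to an unvisited ordinary node that has success probability $a$ is wasted with probability at most $1-(1-\epsilon)a$, given the history.
\end{lemma}

We also use the Chernoff bound $\Pr[Y\le\mu/2]\le e^{-\mu/8}$ for a binomial $Y$ with mean $\mu$, and the inequality
\begin{equation}\label{eq:thin}
1-(1-\epsilon)a\le(1-a)e^{2\epsilon a}\le(1-a)^{1-2\epsilon}\qquad(0\le a\le1/2).
\end{equation}

\section{Lower bounds for any algorithm}

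A queue of size $q$ offers about $q^T$ orders in which to serve $T$ nodes, and each order is a path with probability $p^T$. This suggests that $q\ge1/p$ even offline. An online algorithm is further restricted, since it cannot arrange for the waiting nodes to have unusually many edges to the next arrival. We capture this by a change of measure in the first moment calculation.

\begin{theorem}\label{thm:lower}
There are constants $p^*,C>0$ such that for $p\le p^*$ and $T\ge C/p$, every online algorithm has $\bar q_T\ge1.26/p$. Every offline algorithm has $\bar q_T\ge(1-o(1))/p$ as $p\to0$ and $pT\to\infty$.
\end{theorem}

\begin{proof}
All asymptotics are for $p\to0$ and $pT\to\infty$, uniformly over algorithms. Let $b=\lceil p^{-1/2}\rceil$, $J=\lfloor T/b\rfloor$ and $T'=Jb$. Divide the first $T'$ steps into $J$ periods of length $b$.

A \emph{schedule} $\sigma=(S_1,\dots,S_J)$ consists of disjoint ordered lists, where $S_j$ is drawn without repetition from $v_1,\dots,v_{jb}$. It is \emph{feasible} if $v_0S_1\cdots S_J$ is a path. Put
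\[
Q_j=jb-\sum_{i<j}|S_i|\ge b,\qquad r=T'-\sum_{j\le J}|S_j|.
\]
We have $Q_1=b$, $Q_j-|S_j|=Q_{j+1}-b$ for $j<J$, and $Q_J-|S_J|=r$. Hence the number of schedules with given list lengths is
\begin{equation}\label{eq:count}
\prod_j\frac{Q_j!}{(Q_j-|S_j|)!}=\frac1{r!}\prod_j\frac{Q_j!}{(Q_j-b)!}\le\frac1{r!}\prod_jQ_j^b .
\end{equation}
There are at most $\binom{T'+J}{J}\le(e(b+1))^J$ choices of lengths.

For $t$ in period $j$, let $P_t(\sigma)$ consist of the last node of $v_0S_1\cdots S_{j-1}$ and those of $v_1,\dots,v_{t-1}$ that are not in this prefix. Then $|P_t(\sigma)|\le Q_j$. Let $F(\sigma)$ be the set of ordered pairs, in both directions, between $v_t$ and $P_t(\sigma)$, over all $t\le T'$. Thus $|F(\sigma)|\le2b\sum_jQ_j$.

All $T'-r$ consecutive pairs of $v_0S_1\cdots S_J$ belong to $F(\sigma)$. Indeed, if the younger node of such a pair arrives in period $j$, it is outside $v_0S_1\cdots S_{j-1}$. So the older node is either outside this prefix or its last node.

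Fix $z\in(0,1]$. Let $L_\sigma$ be the product, over the pairs in $F(\sigma)$, of $z$ for an edge and $(1-zp)/(1-p)$ for a non-edge. The factors are independent with mean one, so $\E[L_\sigma\mathbf 1\{\sigma\text{ feasible}\}]=(zp)^{T'-r}$. Define
\[
Z=\sum_{\sigma\text{ feasible}}L_\sigma\prod_j(zpQ_j)^{-b}.
\]
By \eqref{eq:count}, each choice of lengths contributes at most $(zp)^{-r}/r!\le e^{1/(zp)}$ to $\E[Z]$. Therefore
\[
\E[\ln Z]\le\ln\E[Z]\le J\ln(e(b+1))+\frac1{zp}=o(T').
\]

Now let $\sigma$ be the random schedule in which $S_j$ lists the nodes that the algorithm serves in period $j$. It is feasible, so its term is at most $Z$. Put $x=\frac pJ\sum_j\E[Q_j]$. Taking logarithms and using Jensen's inequality,
\begin{equation}\label{eq:master}
\ln(zx)-\frac{\E[\ln L_\sigma]}{T'}\ge-o(1).
\end{equation}
For $z=1$ we have $L_\sigma=1$, so $x\ge1-o(1)$ for every offline algorithm.

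For an online algorithm, $P_t(\sigma)$ is determined before $v_t$ arrives. Hence $\E[\ln L_\sigma]=-\Delta\,\E|F(\sigma)|$, where
\[
\Delta=-p\ln z-(1-p)\ln\frac{1-zp}{1-p}=p\,(z-1-\ln z+O(p))
\]
is nonnegative. Since $\E|F(\sigma)|\le2T'x/p$, inequality \eqref{eq:master} gives
\[
\ln(zx)+2x\Delta/p\ge-o(1).
\]
Take $z=0.6$. The left side increases in $x$, and at $x=1.2601$ it tends to $-0.27963\ldots+0.27930\ldots<0$. So $x\ge1.2601$ once $p$ is small and $pT$ is large.

Finally, the queue grows by at most one per step. For $j\ge2$ and every $t$ in period $j-1$ we thus have $Q_j=q_{(j-1)b}+b\le q_t+2b$. It follows that $x\le(T/T')p\,\bar q_T+2bp$, which gives both claims.
\end{proof}

The limits on the tail come from nodes that meet no compatible donor.

\begin{theorem}\label{thm:lowertail}
For every online algorithm and all integers $\omega\ge0$ and $t,T\ge1$, we have $\Pr[w_t>\omega]\ge(1-p)^{t+\omega}$ and
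\[
\frac1T\sum_{t=1}^T\Pr[w_t>\omega]\ \ge\ \max\left\{(1-p)^{\bar q_T+\omega+1},\ \tfrac12(1-p)^{2\omega+1}\right\}.
\]
\end{theorem}

\begin{proof}
Call $v_t$ \emph{overdue} if $w_t>\omega$. It is overdue if it has no in-edge from the end of the path at time $t-1$, the $q_{t-1}$ waiting nodes, or the next $\omega$ arrivals. So $\Pr[w_t>\omega]\ge\E[(1-p)^{q_{t-1}+\omega+1}]$. The first bound follows from $q_{t-1}\le t-1$, and the bound involving $\bar q_T$ follows from Jensen's inequality.

With probability at least $(1-p)^{2\omega+1}$, node $v_t$ has no in-edge from the end of the path at time $t-1$ or from any $v_s$ with $|s-t|\le\omega$. If such a node is not overdue, its predecessor on the path arrived before time $t-\omega$ and was still waiting at the end of step $t-1$. That predecessor is overdue. A node has only one successor, so among $v_1,\dots,v_T$ there are at most twice as many such nodes as overdue nodes.
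\end{proof}

\section{The \tandem\ algorithm}

Call a node \emph{fresh} if no pair leaving it has been queried. DFS on fresh nodes is a branching process, but the nodes that it pops are no longer fresh. We let each such node wait for an edge to a new arrival. The two nodes then form a unit that can be entered at either node and left through the fresh one.

A \emph{tandem} is an edge $u\to v$ between waiting nodes, where the \emph{front} $v$ is fresh; we call $u$ the \emph{rear}. A \emph{single} is a fresh node on its own. Set
\[
m=\Big\lfloor\frac{5\ln5}{4p}\Big\rfloor,\quad z=\Big\lfloor\frac{5\ln(1/0.799)}{4p}\Big\rfloor,\quad y=\Big\lfloor\frac{0.378}p\Big\rfloor,\quad K=\lceil p^{-2/3}\rceil,\quad\ell=\lceil p^{-1/2}\rceil,
\]
and $Q=m+y+\ell$. Asymptotics in this section are for $p\to0$.

Between phases, the waiting nodes consist of a pad of $\ell$ nodes, a \emph{table} of $m$ slots, and at least $y$ other nodes, called \emph{idle}. The table holds $z$ tandems and $m-2z$ singles. The rears occupy the first $z$ slots, the fronts the last $z$ slots, and the singles the slots in between. A phase lasts $K$ steps and has three parts.

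\begin{enumerate}
\item \emph{Supply.} Until $\lfloor0.3142K\rfloor$ tandems have been formed, each arrival that has an idle in-neighbor forms a tandem with one such neighbor, which stops being idle. All other arrivals become singles. The new tandems and singles form the \emph{reserve}.

\item \emph{Search.} Run DFS with the pad as the source. The source queries pairs from pad nodes to singles still in the reserve. The fresh node of each pushed item queries the current occupants of slots $1,\dots,m$, in this order. Reaching a rear pushes its whole tandem as one item. Reaching a single pushes it. Reaching a front pushes the front alone and removes its rear from the table. The emptied slots are refilled at once with a tandem or a single, as appropriate, from the reserve. Stop after $k=\lfloor0.9995K\rfloor$ pushes. Stop earlier if the reserve has no tandem or no single, or if the source needs a query and has none left.

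\item \emph{Extension.} A nonempty stack, preceded by the appropriate prefix of the pad, forms a path $\Pi$; for an empty stack let $\Pi$ be the pad. Let $q$ be the current number of waiting nodes. If $|\Pi|\ge\ell$, serve the first $\min\{|\Pi|-\ell,\,q-Q\}$ nodes of $\Pi$ and make the next $\ell$ nodes the pad. Otherwise keep the old pad. All waiting nodes outside the pad and the table become idle.
\end{enumerate}

The table stays full and the queue stays at least $Q$, so the invariant is restored. No pair is queried twice. Queries from idle nodes and from the pad go to arrivals of the current phase. Every other query comes from a node that was fresh when pushed, and its targets are distinct because no node changes slots during a search.

To start, we wait for successive batches of $2m$ arrivals and run a plain DFS from $v_0$ inside each batch, until the stack reaches $\ell$ nodes. These form the first pad, and the other waiting nodes become idle. We then form tandems and singles from new arrivals, as in the supply step, until the table is full, and declare any surplus idle. At least $2m-\ell-z\ge y$ nodes stay idle throughout. The batches succeed independently with the same positive probability, and each later arrival has an idle in-neighbor with probability at least $1-(1-p)^y$. So the start-up time $\tau$ has finite mean.

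Consider the \emph{ideal search}, in which the reserve and the supply of source queries are unlimited and the search never stops. It is a function of a sequence of independent Bernoulli$(p)$ answers. Let $M=\lceil\ln^2(1/p)\rceil$.

\begin{lemma}\label{lem:ideal}
With probability $1-o(1)$, the first $k$ pushes of the ideal search use at most $0.3141K$ tandems and at most $0.6856K$ singles, and leave at least $1.00045K$ nodes on the stack. Also, with probability $1-o(1)$ the source makes at most $M/p$ queries, all of them while fewer than $M$ items have been pushed.
\end{lemma}

\begin{proof}
Say that an item \emph{survives} if it is never popped. This happens with the survival probability $\theta$ of a Galton--Watson tree with offspring $\Bin(m,p)$, which is the positive root of $1-\theta=(1-p\theta)^m$. By the choice of $m$ and $z$, we have $\theta\to0.8$ and $(1-p\theta)^z\to0.799$.

For the $i$th pushed item, let $F_i$ count its successful queries to rears and fronts, and let $G_i$ count those to singles. Let $H_i=0$ if the item is popped, $H_i=2$ if it has a surviving child reached through a rear, and $H_i=1$ otherwise. An item makes its $j$th query exactly when none of its earlier queries finds a survivor, which has probability $(1-p\theta)^{j-1}$. Summing over slots gives $\E[F_i+G_i]=(1-(1-p\theta)^m)/\theta=1$ and
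\begin{align*}
\E[F_i]&=\frac{1-(1-p\theta)^z+(1-p\theta)^{m-z}-(1-p\theta)^m}{\theta}\ \to\ \frac{0.201+0.2/0.799-0.2}{0.8}=0.31414\ldots,\\
\E[H_i]&=\theta+1-(1-p\theta)^z\ \to\ 1.001 .
\end{align*}
By Lemma~\ref{lem:lln}, with probability $1-o(1)$ each of the three sums over $i\le k$ is within $o(k)$ of its mean, and the source makes no query after $M$ pushes.

The first $k$ pushes use at most $\sum_{i\le k}F_i$ tandems and at most $M+\sum_{i\le k}G_i$ singles. These quantities are $(0.31398\ldots+o(1))K$ and $(0.68551\ldots+o(1))K$. The survivors among the first $k$ items are on the stack, and each except the last is the parent of the next. So they contain at least $\sum_{i\le k}H_i-1=(1.0004995+o(1))K$ nodes. Finally, the number of source queries is geometric with mean $1/(p\theta)$, and so exceeds $M/p$ with probability $o(1)$.
\end{proof}

\begin{theorem}\label{thm:tandem}
For all sufficiently small $p$, \tandem\ runs in linear time and has $\limsup_{t\to\infty}\E[q_t]\le2.39/p$. In particular, its long-run expected waiting time is at most $2.39/p$.
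\end{theorem}

\begin{proof}
Condition on the history before a phase. At least $y-K$ nodes are idle throughout the supply step. So each arrival has an idle in-neighbor with conditional probability at least $1-(1-p)^{y-K}\to1-e^{-0.378}>0.3147$. With probability $1-o(1)$, the reserve therefore gets all $\lfloor0.3142K\rfloor$ tandems. It always gets at least $0.6858K$ singles.

Couple the search with the ideal search by giving both the same answers. Given a full reserve and the events of Lemma~\ref{lem:ideal}, the reserve does not run out. Neither does the source, since it has at least $\ell(0.6858K-M)>M/p$ pairs to draw from. Call the phase good if $|\Pi|\ge1.0004K+\ell$. We have shown that a phase is bad with probability $o(1)$, uniformly over histories.

Let $Q+Y_j$ be the queue size after phase $j$, and let $u=K/2500$. A good phase has $Y_j\le\max\{Y_{j-1}-u,0\}$, and any phase has $Y_j\le Y_{j-1}+2500u$. So $Y_j\le uX_j'$, where $X'$ follows the rules of the backlog walk $X$ with $A=2500$ but starts at $\lceil Y_0/u\rceil\le\tau$. The difference $X'_j-X_j$ is at most $\tau$, and it vanishes once $X'$ reaches zero. For small $p$ this happens almost surely, because $X'$ has negative drift until then. Apply Lemma~\ref{lem:walk} to $X$, conditionally on the start-up, and dominated convergence to the difference. As the queue grows by at most $K$ within a phase,
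\[
\limsup_{t\to\infty}\E[q_t]\le Q+K+2u=\frac{\frac54\ln5+0.378+o(1)}p=\frac{2.38979\ldots+o(1)}p .
\]

For the running time, failed queries need not be carried out. The supply step and the source scan the in-edges of the new arrivals. A node is pushed as a fresh node at most once. At that time we scan its out-edges and keep those into the table or the reserve. Their number is dominated by $\Bin(m+2K,p)$, which has bounded second moment. So we can rescan this short list whenever we need the node's next successful query, at constant expected total cost. The remaining work is $O(K)$ per phase.
\end{proof}

\section{The \rescue\ algorithm}

To match Theorem~\ref{thm:lowertail}, a node in difficulty must be able to use almost any neighbor, including the nodes that arrived well before it. We hold most nodes for about $W$ steps, during which they can act as helpers, and then serve them by DFS. However, a node that is left behind by this DFS has already lost its older helpers. We therefore screen each node soon after it arrives. If it has many neighbors in a slightly later block, these will almost certainly rescue it when needed. Otherwise it asks for help immediately.

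\paragraph{Parameters.} Let $p\le1/2$. Fix an integer $d\ge100$, and put $\epsilon=1/d$, $L=2d^2$ and $k=16dL$. Choose $\beta\in(0,\epsilon]$ with $(4\beta)^{\epsilon/10}\le e^{-L}$, and let $\eta=\beta/(2+2(d+k)(d+1))$. These constants depend only on $d$. Given $W$, set
\[
h=\Big\lfloor\frac W{d+4}\Big\rfloor,\qquad x=\lambda h,\qquad m=\lfloor\eta h\rfloor,\qquad g=(d+1)m,\qquad D=\lfloor\epsilon x/4\rfloor .
\]
We take $W\ge C/p$ with $C$ large in terms of $d$. Then $x$ is as large as we wish, and so is $h\ge x$. In particular $m\ge\eta h/2$. We write $c$ for positive constants depending only on $d$, and put
\[
\kappa=e^{-\epsilon x/16},\qquad\alpha=e^{-(1-7\epsilon)x}.
\]

View the graph on $v_1,v_2,\dots$ as the union of four independent \emph{layers}. Layer 0 has edge probability $p_0=1-e^{-(1-3\epsilon)\lambda}$. Layers 1, 2 and 3 each have edge probability $p_1=1-e^{-\epsilon\lambda}\ge\epsilon\lambda/2$. The algorithm creates the layers by sampling, for each edge, its nonempty set of layers from the conditional distribution. Since $p_1h\ge\epsilon x/2$, for large $x$ we have
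\begin{equation}\label{eq:many}
(1-p_1/2)^m\le\epsilon,\qquad(1-p_1/2)^{h/4}\le\kappa\le\epsilon,\qquad\Pr[\Bin(m^2,p_1)\le2h]\le e^{-cx^2}.
\end{equation}
The last bound holds because the mean is at least $\eta^2\epsilon xh/8\ge4h$.

Phase $j$ consists of steps $(j-1)h+1,\dots,jh$, and its arrivals form the \emph{block} $B_j$. The algorithm acts only at the ends of phases.

\paragraph{The first pad.} In phases $j=1,2,\dots$, run a plain DFS from $v_0$ inside $B_j$. Here $v_0$ uses all its edges and the other nodes use layer 3. A trial fails if $m$ nodes are popped or $v_0$ runs out of queries. It succeeds if the stack reaches $m$ nodes before that. The stack of the first successful trial is the \emph{first pad}, and we denote its phase by $s$.

At least $h-2m\ge m$ nodes stay unvisited in a trial. So $m$ pops require $m^2$ queries in layer 3 with at most $h$ successes, and $v_0$ runs out only after $h-2m$ wasted queries. By Lemma~\ref{lem:pop}, \eqref{eq:thin} and \eqref{eq:many}, a trial fails with probability at most $e^{-cx^2}+(1-p)^{(1-2\epsilon)(h-2m)}\le\alpha$. Hence
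\begin{equation}\label{eq:start}
\Pr[s>j]\le\alpha^j .
\end{equation}

We describe the \emph{main process} as if the first pad were present from time zero. The actual algorithm serves nobody until phase $s$. It then replays phases $1,\dots,s$ of the main process at once, and follows that process afterwards. A service in phase $j$ of the main process thus occurs at time $\max\{j,s\}h$. The main process uses only layers 0, 1 and 2, which are independent of the start-up. We condition on the start-up when analyzing it.

\paragraph{The main process.} A waiting node is \emph{regular}, \emph{urgent}, or on the pad. Nodes outside the first pad are regular on arrival, and no node ever returns to being regular. Phase $j$ has four steps. The first is performed for $j>3$, and the others for $j>d$.

\begin{enumerate}
\item \emph{Screening.} A regular node of $B_{j-3}$ is \emph{strong} if it has at least $D$ in-neighbors and at least $D$ out-neighbors in $B_j$ in layer 1. Otherwise it is \emph{weak}. If the block has at most $m$ weak nodes, they all become urgent.

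\item \emph{Attempts.} The \emph{helper blocks} are $B_{j-d+1},\dots,B_j$. A node is \emph{available} if it is regular and has not been claimed in this phase. The oldest $g$ urgent nodes, or all of them if there are fewer, make an \emph{attempt} in turn. In its attempt, $v$ claims as many available in-neighbors as it can, up to $k$, as its \emph{entries}. It then claims up to $k$ available out-neighbors in the same way as its \emph{exits}. The neighbors come from the following sets.
\begin{itemize}
\item If $v\in B_i$ is strong, this is its first attempt, and $B_{i+3}$ is a helper block, then $v$ uses layer 1 in $B_{i+3}$.
\item Otherwise $v$ uses layer 0 in all helper blocks in which it has not used layer 0 before. These always include $B_j$.
\end{itemize}
If $v$ has both an entry and an exit, then $v$ with its entries and exits is a \emph{gadget}.

\item \emph{Search.} The regular nodes of $B_{j-d}$ are the ordinary nodes of a DFS in layer 2, with the pad as source. The other items are the gadgets. An ordinary node is \emph{early} if more than $h/2$ ordinary nodes are unvisited just after its push. An early node first queries the entries of the unvisited gadgets, stopping at the first success, which pushes that gadget. Apart from this, each item queries all unvisited ordinary nodes. A gadget does so from each of its exits, and the source from each pad node. The search \emph{succeeds} and stops when only $m$ ordinary nodes are unvisited. It \emph{fails} and stops if, before then, $m$ items are popped or the source runs out of queries.

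\item \emph{Extension.} If the search succeeds, a prefix of the pad and the stack form a path, which crosses each gadget on the stack through one entry, the urgent node, and one exit. Serve all but the last $m$ nodes of this path, and make those $m$ nodes the new pad. Unserved nodes of the old pad become urgent. If the search fails, keep the old pad. In either case, the ordinary nodes that are neither served nor on the pad become urgent. Unserved entries and exits stay regular.
\end{enumerate}

All choices are made in a fixed order, by arrival time. We record three facts about this process.

\begin{itemize}
\item[(F1)] \emph{Up to the start of its own search, a block has at most $\beta h$ unavailable nodes.} It loses at most $m$ nodes to the first pad, $m$ to screening, and $2g$ as served helpers in each of $d$ phases. At most $2kg$ nodes are claimed at any time. The total is $m(2+2(d+k)(d+1))\le\beta h$.

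\item[(F2)] \emph{In a successful search, at least $h/4$ early nodes find no gadget, and the new pad consists of ordinary nodes that are not early.} There are at least $(1/2-\epsilon)h-1$ early nodes and at most $g\le\epsilon h$ gadgets. At least $h/2-m$ non-early ordinary nodes are pushed, no gadget is pushed after the first of them, and fewer than $m$ of them are popped. In particular, the urgent node of every gadget on the final stack is served.

\item[(F3)] \emph{No pair is queried twice in layer 0 or in layer 2.} A layer-0 query joins an urgent node to a regular one, and the urgent node uses each block once. A layer-2 query has an endpoint that is ordinary in the current phase. In later searches that endpoint can occur only on the pad, where it queries later blocks. By (F2) it was then not early, so in its own phase it queried only its own block.
\end{itemize}

In layer 1, the pairs between $v\in B_i$ and $B_{i+3}$ are used only by $v$. Until the first attempt of $v$, the history contains nothing about them except whether $v$ is strong.

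Call an attempt a \emph{miss} if the search in that phase succeeds but the node is not served.

\begin{lemma}\label{lem:miss}
Given the history before an attempt, the probability of a miss is at most $\alpha^r$ if the attempt uses $r$ blocks in layer 0, and at most $\alpha^L$ if it uses layer 1. In both cases, the probability that no gadget is formed is at most $\alpha$.
\end{lemma}

\begin{proof}
Suppose that the node gets $a\ge1$ entries and $b\ge1$ exits, and condition on the history at the start of the search. In a miss, the gadget is either never visited or popped.

In the first case, (F2) shows that at least $ah/4$ queries to its entries were made and all failed. This has probability at most $(1-p_1)^{ah/4}\le\kappa^a$. In the second case, all items pushed after the gadget were popped before it. So at least $h/2-m\ge h/4$ ordinary nodes were unvisited when it was popped, and its first $\lceil bh/4\rceil$ queries were all wasted. Each of these queries is made only after the previous one is known to be wasted. By Lemma~\ref{lem:pop}, the probability is at most $(1-p_1/2)^{bh/4}\le\kappa^b$.

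Thus $\E[\kappa^a+\kappa^b]$ bounds the probability of a miss, including the cases $a=0$ and $b=0$. It also bounds the probability of forming no gadget.

In layer 0, (F1) and (F3) show that $a$ has the distribution of $\min\{k,\Bin(N,p_0)\}$ with $N\ge(1-\epsilon)rh$. Since $\kappa^k=e^{-Lx}$ and $\kappa\le\epsilon$, inequality \eqref{eq:thin} gives
\[
\E[\kappa^a]\le\kappa^k+(1-(1-\kappa)p_0)^N\le e^{-Lx}+e^{-(1-6\epsilon)rx}.
\]
The same holds for $b$, given the entries. As $1\le r\le d\le L$, the sum is at most $4e^{-(1-6\epsilon)rx}\le\alpha^r$.

In layer 1, the in-neighborhood has size at least $D$, and given its size it is a uniformly random subset of the block. Consider $D$ random members of it. For large $x$ we have $D\ge2k$ and $D/2\ge\epsilon x/10$. If $a<k$, then at least $D/2$ of these members are unavailable. By (F1), this has probability at most $2^D\beta^{D/2}=(4\beta)^{D/2}\le e^{-Lx}$. Hence $\E[\kappa^a]\le2e^{-Lx}$. The out-neighborhood is conditionally independent of the in-neighborhood, so the same holds for $b$. The sum is at most $4e^{-Lx}\le\alpha^L$.
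\end{proof}

Call a phase \emph{bad} if screening finds more than $m$ weak nodes, or more than $m$ attempts form no gadget, or the search makes at least $m^2$ queries. Define the backlog walk and the calm phases with $A=\lceil4/\eta\rceil$.

\begin{lemma}\label{lem:calm}
Given the history, each phase is bad with probability at most $e^{-cx^2}$. In a calm phase $j$, all nodes found weak become urgent. If also $j>d$, then every node that is urgent after screening makes an attempt, and the search succeeds.
\end{lemma}

\begin{proof}
By the Chernoff bound, the screened nodes are weak independently with probability at most $2\kappa$ each. So the first bad event has probability at most $2^h(2\kappa)^m$. By Lemma~\ref{lem:miss}, the second has probability at most $2^h\alpha^m$. Both are at most $e^{-cx^2}$, since $m\ge\eta h/2$ and $h\ge x$. A search has at most $h+g\le2h$ successful queries, so \eqref{eq:many} bounds the third event.

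Consider a good phase $j>d$. Each popped item made at least $m$ queries, and the source runs out only after $m^2$ queries. So the search succeeds. By (F2), each unvisited gadget received at least $h/4\ge m$ queries, so there are fewer than $m$ of these. Counting attempts with no gadget, unvisited gadgets and popped gadgets, at most $3m$ attempts miss. The extension step creates at most $3m$ urgent nodes: those of the old pad, the unvisited ordinary nodes, and the popped ordinary nodes.

Let $U_j$ be the number of urgent nodes after phase $j$. We claim that $U_j\le(d+X_j)m$. For $j\le d$ this holds because only screening takes place. A later bad phase adds at most $h+2m\le Am$ urgent nodes. In a later good phase, at most $g+X_{j-1}m$ nodes are urgent after screening, by induction. At most $X_{j-1}m$ of them make no attempt, and so $U_j\le(X_{j-1}+6)m\le(d+X_j)m$. This proves the claim, and it shows that all urgent nodes make an attempt when $X_{j-1}=0$.
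\end{proof}

\begin{theorem}\label{thm:rescue}
For every $\epsilon>0$ there is $C_\epsilon$ such that the following holds for all $p\le1/2$ and $W\ge C_\epsilon/p$. With $d$ chosen in terms of $\epsilon$, \rescue\ is a linear-time online algorithm, with a constant depending only on $\epsilon$, and for every $t\ge1$ and $\omega\ge W$,
\[
\E[w_t]\le W\qquad\text{and}\qquad\Pr[w_t>\omega]\le(1-p)^{(1-\epsilon)(\min\{t,W\}+\omega)} .
\]
\end{theorem}

\begin{proof}
It suffices to prove the bound with $17\epsilon$ in place of $\epsilon$, where $\epsilon=1/d$ as above. Let $v=v_t\in B_i$. Fix an integer $J\ge d+3$ and put $n=\min\{i,d\}+J$, so that $d\le n\le2J$. We show that
\begin{equation}\label{eq:goal}
\Pr[w_t\ge Jh]\le e^{-(1-12\epsilon)nx}.
\end{equation}

Call phases $i,\dots,i+J-1$ the \emph{window}. If $w_t\ge Jh$, then either $s>i+J-1$, or the main process has not served $v$ by the end of the window. By \eqref{eq:start}, the first event has probability at most $\alpha^{n-1}$. By Lemmas~\ref{lem:walk} and~\ref{lem:calm}, the probability that at least $J/d^2$ phases of the window are not calm is at most
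\[
2^{J+1}\exp\Big(-\frac{cx^2J}{(A+1)d^2}\Big)\le e^{-2Jx}\le\alpha^n .
\]
It remains to bound the probability that $v$ stays unserved while fewer than $J/d^2$ phases of the window are not calm. We show that this forces certain misses, and multiply the conditional bounds of Lemma~\ref{lem:miss}. We do not condition on phases being calm.

\emph{Long windows: $J>d^2$.} After phase $i+d$, node $v$ is not regular. The next calm phase replaces the pad, so afterwards $v$ is urgent. It then misses in every remaining calm phase of the window. There are at least $J-d-2-J/d^2\ge(1-2\epsilon)J\ge(1-3\epsilon)n$ of these. A union bound over the set of these phases gives probability at most $2^J\alpha^{(1-3\epsilon)n}$.

\emph{Short windows: $J\le d^2$.} Now the whole window is calm, and $n\le L$. Unless $v$ is on the first pad, it is screened in phase $i+3$. There are three cases.
\begin{itemize}
\item \emph{$v$ is strong.} It becomes urgent at the end of phase $i+d$, or at the end of phase $i+d+1$ if it first joins the pad. Its first attempt is in the following phase, which is in the window and has $B_{i+3}$ as a helper block. So $v$ misses in its unique layer-1 attempt. This has probability at most $\alpha^L\le\alpha^n$.

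\item \emph{$v$ is weak.} It misses in every phase from $j_0=\max\{i+3,d+1\}$ to $i+J-1$. Its first attempt uses $d$ blocks in layer 0, and each later attempt uses one. The total is $d+i+J-1-j_0\ge n-4$, so the probability is at most $\alpha^{n-4}$.

\item \emph{$v$ is on the first pad.} Then $s=i$. If $i\le d+1$, it becomes urgent at the end of phase $d+1$ and misses in phases $d+2,\dots,i+J-1$. These attempts use $i+J-3\ge n-3$ blocks in total. If $i>d+1$, it is urgent after phase $i$ and misses $J-1$ times, and in addition $\Pr[s=i]\le\alpha^d$ by \eqref{eq:start}. Either way the probability is at most $\alpha^{n-3}$.
\end{itemize}
Since $4\le4\epsilon n$, all these bounds add up to at most $5\cdot2^n\alpha^{(1-4\epsilon)n}$. For large $x$ this proves \eqref{eq:goal}.

Given $\omega\ge W$, take $J=\lfloor\omega/h\rfloor\ge d+4$. We have $Jh\ge(1-\epsilon)\omega$, $ih\ge t$ and $dh\ge(1-5\epsilon)W$. Hence $nx\ge(1-5\epsilon)\lambda(\min\{t,W\}+\omega)$, and \eqref{eq:goal} gives the tail bound. For the mean,
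\[
\E[w_t]\le h\sum_{J\ge0}\Pr[w_t\ge Jh]\le(d+3)h+h\sum_{J\ge d+3}e^{-Jx/2}\le(d+4)h\le W .
\]

For the running time, store adjacency lists by layer and block, in order of arrival, and skip the failed queries. Each edge is then scanned $O(d)$ times, and the remaining work is $O((d+k)h)$ per phase.
\end{proof}

Combining this with Theorem~\ref{thm:lowertail} gives the optimal tradeoff. Let $\omega^*(p,\delta,W)$ be the least integer $\omega$ for which some online algorithm has $\E[w_t]\le W$ for all $t$, and $\Pr[w_t>\omega]\le\delta$ for all sufficiently large $t$. We allow $W=\infty$.

\begin{corollary}\label{cor:tradeoff}
Let $\Lambda=\ln(1/\delta)/\lambda$. As $\delta\to0$ and $pW\to\infty$, uniformly over $p\le1/2$,
\[
\omega^*(p,\delta,W)=(1+o(1))\max\{\Lambda/2,\ \Lambda-W\}.
\]
\end{corollary}

\begin{proof}
The constraint on the mean implies $\bar q_T\le W$. Letting $T\to\infty$ in Theorem~\ref{thm:lowertail} gives $\omega^*\ge\Lambda-W-1$ and $2\omega^*+1\ge\Lambda-(\ln2)/\lambda$. For the upper bound, fix a small $\epsilon>0$ and let $W'=\min\{W,\Lambda/2\}$, so that $pW'\to\infty$. Apply Theorem~\ref{thm:rescue} with $W'$ and $\omega=\lceil\Lambda/(1-\epsilon)-W'\rceil\ge W'$. Every $t\ge W'$ has $\Pr[w_t>\omega]\le\delta$, and $\omega\le\max\{\Lambda/2,\Lambda-W\}+2\epsilon\Lambda+1$.
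\end{proof}

\section{Future Directions}

The main open question is the exact constant for the expected waiting time, which we have placed between $1.26$ and $2.39$ for small $p$. We do not know whether $p$ times the optimal waiting time converges. \tandem\ forgets the edges among the nodes it pops, and our lower bound uses the online restriction only through the total number of edges seen, so both bounds may have room for improvement.

A second question is whether one algorithm can combine the mean of \tandem\ with the tail exponent of \rescue. Our constant $C_\epsilon$ grows as $\epsilon\to0$, and Theorem~\ref{thm:lowertail} does not show that this is necessary.

\begin{thebibliography}{99}
\bibitem{AKS} M.~Ajtai, J.~Koml\'os and E.~Szemer\'edi. The longest path in a random graph. \emph{Combinatorica} 1, 1981.
\bibitem{ALO} M.~Akbarpour, S.~Li and S.~Oveis Gharan. Thickness and information in dynamic matching markets. \emph{Journal of Political Economy} 128, 2020.
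\bibitem{AAGK} R.~Anderson, I.~Ashlagi, D.~Gamarnik and Y.~Kanoria. Efficient dynamic barter exchange. \emph{Operations Research} 65:1446--1459, 2017.
\bibitem{ABJM} I.~Ashlagi, M.~Burq, P.~Jaillet and V.~Manshadi. On matching and thickness in heterogeneous dynamic markets. \emph{Operations Research} 67, 2019.
\bibitem{AJM} I.~Ashlagi, P.~Jaillet and V.~Manshadi. Kidney exchange in dynamic sparse heterogenous pools. arXiv:1301.3509, 2013.
\bibitem{BBKZ} J.~B\"aumler, M.~Bullinger, S.~Kober and D.~Zhu. Superiority of instantaneous decisions in thin dynamic matching markets. arXiv:2206.10287, 2022.
\bibitem{BM} A.~Blum and Y.~Mansour. Kidney exchange and endless paths: On the optimal use of an altruistic donor. arXiv:2010.01645, 2020.
\bibitem{K} M.~Krivelevich. Long paths and Hamiltonicity in random graphs. arXiv:1507.00205, 2015.
\bibitem{KLS} M.~Krivelevich, E.~Lubetzky and B.~Sudakov. Longest cycles in sparse random digraphs. \emph{Random Structures \& Algorithms} 43, 2013.
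\bibitem{KS} M.~Krivelevich and B.~Sudakov. The phase transition in random graphs: A simple proof. \emph{Random Structures \& Algorithms} 43, 2013.
\bibitem{Rees} M.~A.~Rees et al. A nonsimultaneous, extended, altruistic-donor chain. \emph{New England Journal of Medicine} 360, 2009.
\end{thebibliography}

\appendix

\section{Long paths found by DFS}\label{app:dfs}

\begin{proof}[Proof of Lemma~\ref{lem:pop}]
It suffices to show that an ordinary node is popped with probability at most $\epsilon$, given the history at its push. We use induction on the number of unvisited ordinary nodes at that time. If there are none, the node cannot make $m$ queries and is never popped. Otherwise it is popped only if its first $m$ queries to ordinary nodes are all wasted. Each of these is made only after the previous one is known to be wasted. By induction, each is wasted with conditional probability at most $1-p'+p'\epsilon\le1-p'/2$. So the node is popped with probability at most $(1-p'/2)^m\le\epsilon$.
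\end{proof}

The next lemma uses the ideal search and the variables $F_i,G_i,H_i$ from the proof of Lemma~\ref{lem:ideal}. Recall that there $k=\Theta(p^{-2/3})$ and $M=\lceil\ln^2(1/p)\rceil$.

\begin{lemma}\label{lem:lln}
With probability $1-o(1)$, the source makes no query after $M$ pushes, and each of $\sum_{i\le k}F_i$, $\sum_{i\le k}G_i$ and $\sum_{i\le k}H_i$ is within $o(k)$ of its mean.
\end{lemma}

\begin{proof}
Call an item, or the source, \emph{slow} if it returns to the top of the stack when $u\ge M$ items have been pushed after it. These $u$ items have then all been popped, each after $m$ queries. So the first $um$ queries after its push contain at most $u$ successes. For small $p$ we have $mp\ge2$, so the probability of being slow is at most $\sum_{u\ge M}e^{-u/4}=o(p)$. Hence, with probability $1-o(1)$, neither the source nor any of the first $k$ items is slow.

Define $F_i',G_i',H_i'$ by stopping at push $i+M$ and treating the items then on the stack as survivors. They equal $F_i,G_i,H_i$ unless item $i$ is slow. All six variables are at most $m$, so the corresponding means differ by at most $m\cdot o(p)=o(1)$.

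The numbers of queries between consecutive pushes are independent geometric variables. The primed variables with index $i$ depend only on the $M$ such numbers that follow push $i$, and they are at most $M$. Primed variables whose indices differ by at least $M$ are therefore independent. So each primed sum has variance at most $2kM^3=o(k^2)$, and Chebyshev's inequality completes the proof.
\end{proof}

\section{Random walks}\label{app:walk}

\begin{proof}[Proof of Lemma~\ref{lem:walk}]
Let the phases be $a+1,\dots,a+J$, and suppose that at least $r$ of them are not calm. Let $u\ge0$ be the least integer with $X_{a-u}=0$. A calm phase ends with $X=0$, so none of the phases $a-u+1,\dots,a$ is calm. Thus at least $u+r$ of the $u+J$ phases starting with $a-u+1$ are not calm.

The walk starts this interval at zero, and each good phase that is not calm lowers it by one. So the interval has at most $A$ such phases per bad phase, and it contains at least $(u+r)/(A+1)$ bad phases. For fixed $u$, a union bound over their positions gives probability at most $2^{u+J}\gamma^{u+r}$. Summing over $u\ge0$ gives at most $2^{J+1}\gamma^r$.

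If $X_j\ge r$ for an integer $r\ge1$, then none of the next $r$ phases is calm. Hence $\Pr[X_j\ge r]\le2^{r+1}4^{-r}$, and summing over $r$ gives $\E[X_j]\le2$.
\end{proof}

\end{document}
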